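# Testing Against Independence While Hiding the Hypothesis from an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor, Alice, describes her observations at rate $R$ to a decision center, Bob, who tests whether they are independent of his own. An eavesdropper, Eve, hears the message and has side information whose marginal law is the same under both hypotheses. Earlier work on this model protects Alice's observations. We protect the hypothesis: Eve's views under the two hypotheses must be within total variation distance $\delta$. For finite memoryless sources and vanishing type-I error, we determine Bob's optimal type-II error exponent for every source when $1/2\le\delta<1$. This is the exact threshold above which Eve must also learn the hypothesis. We determine the exponent for every $\delta>0$ when Eve's two channels have full row rank and the tested dependence is weak enough, depending on $\delta$. For binary symmetric sources we give a closed form at all rates, type-I error levels and secrecy levels. Finally, for $\delta=0$, vanishing type-I error and large rate, we solve a ternary family whose exponent is discontinuous at every rational value of a parameter. Hence no single-letter formula with bounded alphabets covers all sources and all $\delta$.

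## I. Introduction

Monitoring networks are built to decide whether an alert situation has occurred, and their messages often travel over public links. In the simplest model the observations follow one of two laws, a *null hypothesis* $\mathcal H_0$ or an *alternative* $\mathcal H_1$. Deciding $\mathcal H_1$ under $\mathcal H_0$ is a type-I error, and the opposite mistake is a type-II error. An intruder may care little about the individual measurements and want to know only which hypothesis holds.

We consider *testing against independence* with one sensor, Alice, and one decision center, Bob. Ahlswede and Csiszár [1] found the largest exponent of Bob's type-II error probability when Alice's message has rate $R$. We add an eavesdropper, Eve, who observes the message and a source sequence of her own. Her views under the two hypotheses must be within total variation distance $\delta$. Alice may randomize privately, but she shares no key with Bob.

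Other security requirements for distributed testing include privacy of the data [5], [6], privacy of the distribution within a composite hypothesis [7], and covertness [8]. Hiding a hypothesis or a channel state has been studied for censoring sensors [9], for data release [10], and in channel coding [11], where private randomization can increase capacity. We know of no earlier treatment of hypothesis secrecy in the model of [1].

The three-party model was studied in [3], [4], and by Faour, Hamad, Sarkiss and Wigger [2]. The last work found the optimal exponent under constraints on Eve's equivocation about Alice's sequence under both hypotheses. In its model, the channel from Alice's observation to Eve's depends on the hypothesis. Eve can therefore run her own test on the joint type of the announced codeword and her sequence, and a large equivocation does not prevent this. We determine the cost of preventing it in the following cases, where $\epsilon$ is the allowed type-I error.

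- Theorem 1 covers every source when $(1-\epsilon)/2\le\delta<1-2\epsilon$.
- Theorem 2 covers every $\delta>0$ and small $\epsilon$, when Eve's channels have full row rank and the dependence is sufficiently weak.
- Theorem 3 covers all $R$, $\epsilon$ and $\delta$ for two families, one being the binary symmetric sources.
- Theorem 4 treats $\delta=0$ for a degraded class and for a ternary family. The latter rules out a general single-letter formula with bounded alphabets.

The exponent of a general source at a fixed $\delta<1/2$ remains open.

In the optimal schemes, Alice secretly picks one of $k$ encoders that share a codebook. To Eve, encoder $j$ under $\mathcal H_1$ looks like encoder $j+1$ under $\mathcal H_0$, so only the two ends of the chain reveal anything. A similar telescoping appears in quantum state exchange [12]. For the converse, a hybrid argument [13] couples $k$ copies of an arbitrary code. We then apply the change-of-measure method of [2], [14], [15] to all copies at once. This produces a single auxiliary random variable common to the $k$ copies.

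*Notation:* Alphabets and auxiliary random variables are finite, logarithms are natural, and $\|\cdot\|$ is half the $\ell_1$ norm. Probability mass functions (pmfs) are row vectors and channels are stochastic matrices. Thus $CK$ is $C$ followed by $K$, and $\mathbf 1P$ is the channel whose rows all equal $P$. We write $C(X)$ for the output of $C$ with input $X$, conditionally independent of everything else given $X$. A channel $B$ is *degraded from* $C$ if $B=CG$ for some channel $G$.

## II. Problem Setup and Main Results

Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$. The triple has law $P_{XYZ}^{\otimes n}$ under $\mathcal H_0$ and $Q_{XYZ}^{\otimes n}$ under $\mathcal H_1$, where $Q_{XY}=P_XP_Y$. The model of [2] is the case $Q_{Z|XY}=P_{Z|XY}$. Put
$$B=P_{Y|X},\qquad W=P_{Z|X},\qquad V=Q_{Z|X}.$$
Throughout, we assume $P_Z=Q_Z$, since otherwise Eve learns the hypothesis from $Z^n$ alone. We take $P_X$, $P_Y$ and $P_Z$ to have full support.

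Alice maps $X^n$ at random to a message $M\in\{0,1,\dots,\lceil e^{nR}\rceil\}$, where $R>0$. Bob decides $\hat{\mathcal H}=g_n(M,Y^n)$. Eve knows the code. Define
$$\alpha_n=\Pr[\hat{\mathcal H}=\mathcal H_1|\mathcal H_0],\qquad \beta_n=\Pr[\hat{\mathcal H}=\mathcal H_0|\mathcal H_1],\qquad \delta_n=\|P_{MZ^n}-Q_{MZ^n}\|.$$
Under equal priors, Eve's smallest error probability is $(1-\delta_n)/2$.

**Definition 1.** Given $\epsilon\in[0,1)$ and $\delta\in[0,1]$, an exponent $\theta$ is *achievable* if some sequence of codes satisfies
$$\limsup_n\alpha_n\le\epsilon,\qquad \limsup_n\delta_n\le\delta,\qquad \liminf_n-\tfrac1n\log\beta_n\ge\theta.$$
The supremum of the achievable exponents is $\theta^*(R,\epsilon,\delta)$.

A diagonal argument shows that the supremum is attained and that
$$\theta^*(R,\epsilon,0)=\inf_{\delta>0}\theta^*(R,\epsilon,\delta).\tag{1}$$
Without secrecy, the optimal exponent is [1]
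$$\theta_{\rm AC}(R,B)=\max\{I(U;B(X)):\ I(U;X)\le R\}.$$

**Definition 2.** A *$k$-family* consists of pmfs $P_{UT_jX_j}$, $j=1,\dots,k$, with a common marginal $P_U$ and with $P_{X_j}=P_X$. It is a *$k$-chain* if
$$P_{UX_j}V=P_{UX_{j+1}}W,\qquad j=1,\dots,k-1.\tag{2}$$
We write $Y_j=B(X_j)$.

**Theorem 1.** *For every source, if $(1-\epsilon)/2\le\delta<1-2\epsilon$, then*
$$\theta^*(R,\epsilon,\delta)=\max\ \min_{j\in\{1,2\}}\{I(UT_j;Y_j)-r_j\},\tag{3}$$
*where $r_1=I(T_1;V(X_1)|U)$ and $r_2=I(T_2;W(X_2)|U)$. The maximum is over all $2$-chains with $I(UT_j;X_j)-r_j\le R$ for $j=1,2$.*

**Remark 1.** Let the type-I error vanish. Up to the exponent (3), Eve's error probability can be kept at $1/4-o(1)$ or more. Above it, her error probability tends to zero for every code, because the converse proof applies along any subsequence of blocklengths.

Smaller values of $\delta$ call for longer chains. Define
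$$\theta_k(R)=\max\Big\{\min_{j\le k}I(U;Y_j):\ k\text{-chains with } \max_{j\le k}I(U;X_j)\le R\Big\}.\tag{4}$$

**Theorem 2.** *Let $W$ and $V$ have rank $|\mathcal X|$. For every $k\ge1$ there is a $\kappa>0$, depending only on $(P_X,W,V,k)$, with the following property. If*
$$|B(y|x)-P_Y(y)|\le\kappa P_Y(y)\quad\text{for all }x,y,\tag{5}$$
*then $\theta^*(R,\epsilon,\delta)=\theta_k(R)$ whenever $k\delta\ge1-\epsilon$ and $(k-1)\delta+k\epsilon<1$. For $\epsilon=0$, these two conditions say that $k=\lceil1/\delta\rceil$.*

**Remark 2.** The constant $\kappa$ must depend on $k$. Let $X=(X',X'')$ be two independent uniform signs. Let $W$, $V$ and $B$ pass them through independent binary symmetric channels (BSCs) with correlations $(\frac12,1)$, $(1,\frac14)$ and $(\rho,\rho)$, where $\rho>0$. Suppose Alice sends $X'_1X'_2X''_1$ for each pair of time instants. Then $\delta_n=0$ and Bob's exponent is positive. On the other hand, each step of a chain multiplies the conditional means of $X'$, $X''$ and $X'X''$ given $U$ by $2$, $\frac14$ and $\frac12$. All three are small in the middle of a long chain, so $\theta_k(R)\to0$.

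A BSC with correlation $s\in[-1,1]$ has crossover probability $(1-s)/2$ and capacity
$$d(s)=\sum_{m\ge1}\frac{s^{2m}}{2m(2m-1)}.$$

**Theorem 3.** *Let $\epsilon\in[0,1)$, $\delta\in(0,1]$ and $k=\lceil(1-\epsilon)/\delta\rceil$, with the convention $0^0=1$.*

*(i) Suppose that $V=\gamma W+(1-\gamma)\mathbf 1P_Z$ with $\gamma\in[0,1]$, and that $B$ is degraded from $W$. Then*
$$\theta^*(R,\epsilon,\delta)=\theta_{\rm AC}\big(R,\ \gamma^{k-1}B+(1-\gamma^{k-1})\mathbf 1P_Y\big).$$

*(ii) Let $X$ be a uniform sign, and let $B,W,V$ be BSCs with correlations $\rho\ge0$, $w>0$ and $v\in[-w,w]$. Define $a\in(0,1]$ by $d(a)=\min\{R,\log2\}$, and put $c=a|v/w|^{k-1}$. Then*
$$\theta^*(R,\epsilon,\delta)=\begin{cases}d(\rho c),&\rho\le w,\\ d(\rho b)-d(wb)+d(wc),&\rho>w,\end{cases}$$
*where $b$ is the largest number in $[0,1]$ with $d(b)-d(wb)\le R-d(wc)$.*

The case $\delta=0$ follows from (1). Flipping $Y$ or $Z$, or exchanging $W$ and $V$, leaves the problem unchanged. So (ii) covers all binary symmetric sources except $w=v=0$, where secrecy is automatic.

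**Example 1.** Give Eve the crossover probabilities $0.2$ and $0.3$ used in [2]. Let $X$ be uniform, let $R=\log2$, and let Bob's crossover probability be $0.35$. His observation is then worse than Eve's under either hypothesis. Without secrecy his exponent is about $0.0457$. With $\delta=1/4$, it is about $0.0040$ for $\epsilon=0$ and about $0.0089$ for $\epsilon=1/4$. As $\delta\to0$, it is within a constant factor of $(2/3)^{2(1-\epsilon)/\delta}$.

To state the last result, let $\omega=e^{2\pi i/3}$. Identify a pmf $p$ on $\mathbb Z_3$ with its *parameter* $\sum_xp(x)\omega^x$. The parameters fill the triangle $\mathcal T$ with vertices $1,\omega,\omega^2$, whose incircle has radius $1/2$. Let $\mathsf N_z$ be the channel that adds independent noise with parameter $z$. Put $\ell(x)=(1+x)\log(1+x)$.

**Theorem 4.** *(i) Suppose that $V=WK$ for a channel $K$ whose powers converge to a matrix with identical rows. Then, for every $B$ and every $\epsilon\in[0,1)$,*
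$$\theta^*(R,\epsilon,0)=\max_{P_{T|X}}\{I(T;B(X))-I(T;W(X)):\ I(T;X)-I(T;W(X))\le R\}.$$

*(ii) Let $X$ be uniform on $\mathbb Z_3$, and let $B=\mathsf N_{1/8}$, $W=\mathsf N_{1/2}$ and $V=\mathsf N_{\zeta/2}$ with $\zeta=e^{2\pi i\phi}$. Let $R\ge\log3$. If $\phi$ is irrational, then*
$$\theta^*(R,0,0)=\frac1{2\pi}\int_0^{2\pi}\ell\Big(\frac{\cos t}{8}\Big)\,dt.\tag{6}$$
*If $\phi$ is rational with reduced denominator $q$, and $\nu=\operatorname{lcm}(3,q)$, then*
$$\theta^*(R,0,0)=\frac1\nu\sum_{l=1}^{\nu}\ell\Big(-\frac{\cos((2l-1)\pi/\nu)}{8\cos(\pi/\nu)}\Big).\tag{7}$$
*The value (7) is strictly larger than (6).*

Call an expression a *bounded single-letter formula* if it is built from the problem data and real constants by finitely many arithmetic operations, logarithms, exponentials, comparisons, and optimizations over pmfs on alphabets of fixed size. Other notions are discussed in [21].

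**Corollary 1.** *No bounded single-letter formula gives $\theta^*(R,0,0)$ for all ternary sources, and none gives $\theta^*(R,0,\delta)$ for all ternary sources and all $\delta>0$. This remains true under the restriction $Q_{Z|XY}=P_{Z|XY}$.*

Discontinuities at rational parameters are known for the degrees of freedom of interference channels [20], which are a high-power limit. Here they occur for fixed finite alphabets.

## III. Coding Scheme

**Proposition 1.** *Let $k\delta\ge1-\epsilon$. Take a $k$-chain and numbers $r_j\ge0$ such that*
$$r_j\ge I(T_j;V(X_j)|U)\ \text{ for } j<k,\qquad r_j\ge I(T_j;W(X_j)|U)\ \text{ for } j>1,\tag{8}$$
$$R\ge I(U;X_j)\quad\text{and}\quad R\ge I(UT_j;X_j)-r_j\quad\text{for all }j.\tag{9}$$
*Then $\theta^*(R,\epsilon,\delta)\ge\min_j\{I(UT_j;Y_j)-r_j\}$.*

We may assume that (9) is strict. To see this, replace $(U,T_j)$ by an erasure symbol with a small probability $\eta'$, independently of everything else, and multiply each $r_j$ by $1-\eta'$. This preserves (2) and multiplies every mutual information above by $1-\eta'$.

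Fix $\eta>0$, and put $N=\lceil e^{nR}\rceil$, $L_j=\lceil e^{n(r_j+\eta)}\rceil$ and $I_j=I(UT_j;Y_j)$.

**Codebook generation:** Draw $u^n(1),\dots,u^n(N)$ independently from $P_U^{\otimes n}$. For each $j$ and $m$, draw $t_j^n(m,1),\dots,t_j^n(m,L_j)$ independently from $P_{T_j|U}^{\otimes n}(\cdot|u^n(m))$. Define the idealized pmfs
$$\Gamma_j(m,l,x^n)=\frac1{NL_j}P_{X_j|UT_j}^{\otimes n}\big(x^n|u^n(m),t_j^n(m,l)\big).$$

**Encoder Alice:** With probability $\epsilon$ she sends $M=0$, as in [2]. Otherwise she privately picks a mode $j$ uniformly from $\{1,\dots,k\}$. She draws $(m,l)$ from the likelihood encoder [17] $\Gamma_j(m,l|x^n)$, defined arbitrarily where $\Gamma_j(x^n)=0$. She sends only $m$.

**Decoder Bob:** He declares $\mathcal H_0$ if and only if $m\ne0$ and some pair $(j,l)$ satisfies
$$P_{Y_j|UT_j}^{\otimes n}\big(y^n|u^n(m),t_j^n(m,l)\big)\ge e^{n(I_j-\eta)}P_Y^{\otimes n}(y^n).\tag{10}$$

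**Analysis:** We use the standard soft-covering calculation; see [18]. Let $Z$ stand for $W(X_j)$ or $V(X_j)$, and extend $\Gamma_j$ by the corresponding memoryless channel. Let $\Lambda(m,z^n)=N^{-1}P_{Z|U}^{\otimes n}(z^n|u^n(m))$. Condition on the selected codewords and the output, and average over the other codewords inside the logarithm. Jensen's inequality gives
$$\mathbb E\,D(\Gamma_{j,X^n}\|P_X^{\otimes n})\le\mathbb E\log\Big(1+\frac{e^{\imath(U^n;X_j^n)}}{N}+\frac{e^{\imath(U^nT_j^n;X_j^n)}}{NL_j}\Big),\tag{11}$$
$$\mathbb E\,D(\Gamma_{j,MZ^n}\|\Lambda)\le\mathbb E\log\Big(1+\frac{e^{\imath(T_j^n;Z^n|U^n)}}{L_j}\Big).\tag{12}$$
Here $\imath$ is the information density under the i.i.d. law. Each density is a sum of $n$ bounded i.i.d. terms. It is therefore $O(n)$, and it exceeds its mean by a fixed multiple of $n$ only with exponentially small probability. So (11) vanishes by the strict form of (9). By (8), the bound (12) vanishes for $Z=V(X_j)$ when $j<k$, and for $Z=W(X_j)$ when $j>1$.

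In mode $j$, the distance between the true law of $(m,l,X^n)$ and $\Gamma_j$ equals $\|\Gamma_{j,X^n}-P_X^{\otimes n}\|$. Under $\Gamma_j$ and $\mathcal H_0$, averaged over codebooks, the selected codewords satisfy (10) with probability tending to one. We can thus fix codebooks for which these failure probabilities and the divergences just discussed all vanish. By Pinsker's inequality, $\alpha_n\le\epsilon+o(1)$.

Under $\mathcal H_1$, the sequence $Y^n$ is independent of $M$. For fixed $(m,j,l)$, the set (10) has $P_Y^{\otimes n}$-probability at most $e^{-n(I_j-\eta)}$. Hence
$$\beta_n\le\sum_jL_je^{-n(I_j-\eta)}.$$

Finally, let $\Lambda_j^0$ and $\Lambda_j^1$ be the laws of $(M,Z^n)$ in mode $j$ under $\mathcal H_0$ and $\mathcal H_1$. By (2) and (12), $\|\Lambda_{j+1}^0-\Lambda_j^1\|\to0$ for $j<k$. The message $0$ contributes equally under both hypotheses, so
$$P_{MZ^n}-Q_{MZ^n}=\frac{1-\epsilon}{k}\Big[\Lambda_1^0-\Lambda_k^1+\sum_{j<k}(\Lambda_{j+1}^0-\Lambda_j^1)\Big].$$
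Thus $\delta_n\le(1-\epsilon)/k+o(1)\le\delta+o(1)$. Letting $\eta\to0$ proves Proposition 1. ∎

**Remark 3.** Suppose that $W$ and $V$ have the same row space, as happens when both are invertible, and that $P_{XY}\ne P_XP_Y$. Then $\theta^*>0$ for every $\delta>0$, however good Eve's observation is.

Indeed, the tuples $(a_1,\dots,a_k)$ of zero-sum vectors with $a_jV=a_{j+1}W$ form a linear space, on which each $a_j$ takes every zero-sum value. Each equation $a_jB=0$ defines a proper subspace, so some tuple satisfies none of them. Apply Proposition 1 with a uniform sign $U$, constant $T_j$, $r_j=0$, and $P_{X_j|U}=P_X+\eta Ua_j$ for small $\eta$.

## IV. Converse Proof

A *$k$-ladder* is a sequence of channels $C_1,\dots,C_k$ from $\mathcal X$ to a finite set $\mathcal S$ such that, for some channels $K_j$ from $\mathcal Z$ to $\mathcal S$,
$$C_j=VK_j\quad\text{and}\quad C_{j+1}=WK_j,\qquad j=1,\dots,k-1.\tag{13}$$

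**Proposition 2.** *Let $\theta$ be achievable, let $C_1,\dots,C_k$ be a ladder, and let $\mathcal J\subseteq\{1,\dots,k\}$ satisfy $(k-1)\delta+|\mathcal J|\epsilon<1$. Then there is a $k$-family for which $P_{UX_j}C_j$ does not depend on $j$ and, with $r_j=I(T_j;C_j(X_j)|U)$,*
$$R\ge I(UT_j;X_j)-r_j\quad\text{for all }j,\tag{14}$$
$$\theta\le I(UT_j;Y_j)-r_j\quad\text{for }j\in\mathcal J.\tag{15}$$
*Its alphabet sizes are bounded in terms of $k$, $|\mathcal X|$, $|\mathcal Y|$ and $|\mathcal S|$.*

Fix a sequence of codes achieving $\theta$. For each $j$, define
$$P_j(m,x^n,y^n,s^n)=P_{MX^n}(m,x^n)\,B^{\otimes n}(y^n|x^n)\,C_j^{\otimes n}(s^n|x^n).$$
By (13), the $(M,S^n)$-marginals of $P_j$ and $P_{j+1}$ arise by applying $K_j^{\otimes n}$ to $Q_{MZ^n}$ and $P_{MZ^n}$. They are therefore within distance $\delta_n$.

Join these marginals by successive maximal couplings, and draw the remaining variables from their conditional laws. This gives tuples $(M_j,X_j^n,Y_j^n,S_j^n)\sim P_j$ on one probability space. Define the event
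$$\mathcal D_n=\big\{(M_1,S_1^n)=\dots=(M_k,S_k^n),\ \ g_n(M_j,Y_j^n)=\mathcal H_0\text{ for all }j\in\mathcal J\big\}.$$
For some $\lambda>0$ and all large $n$,
$$\Pr[\mathcal D_n]\ge1-(k-1)\delta_n-|\mathcal J|\alpha_n\ge\lambda.$$

From now on, all variables are conditioned on $\mathcal D_n$, and $(M,S^n)$ denotes the common pair. The conditioned law $\tilde P_j$ of the $j$-th tuple satisfies $\tilde P_j\le P_j/\lambda$, so
$$D(\tilde P_j\|P_j)\le\log(1/\lambda).\tag{16}$$

Fix $j$ and drop it from the notation. Let $\tau$ be an independent uniform index in $\{1,\dots,n\}$, and set
$$U=(M,S^{\tau-1},\tau),\qquad T=Y_{\tau+1}^n,\qquad (X,Y,S)=(X_\tau,Y_\tau,S_\tau).$$
The pair $(U,S)$ is the same for every $j$.

**Lemma 1.** *As $n\to\infty$, the pmf of $(X,Y,S)$ tends to $\pi(x,y,s)=P_X(x)B(y|x)C_j(s|x)$. Moreover,*
$$\tfrac1nH(X^n)=H(X)+o(1),\tag{17}$$
$$\tfrac1nH(Y^nS^n|MX^n)=H(Y|X)+H(S|X)+o(1),\tag{18}$$
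$$I(UT;S|X)\to0,\qquad I(UT;Y|X)\to0.\tag{19}$$

*Proof:* See Appendix A.

**Rate:** By the chain rule,
$$H(X^n|M)=H(S^n|M)+H(X^nY^n|MS^n)-H(Y^nS^n|MX^n).$$
The first term equals $nH(S|U)$. Expanding the second term backwards in time and dropping conditions bounds it by $n[H(X|UTS)+H(Y|X)]$. With (18), this gives
$$\begin{aligned}\tfrac1nH(X^n|M)&\le H(S|U)+H(X|UTS)-H(S|X)+o(1)\\&\le H(X|UT)+I(T;S|U)+o(1).\end{aligned}$$
The last step uses $H(X|UTS)\le H(X|UT)+H(S|X)-H(S|UT)$. Since $R+o(1)\ge\frac1nI(M;X^n)$, equation (17) yields
$$R\ge I(UT;X)-I(T;S|U)-o(1).\tag{20}$$

**Type-II error exponent:** Let $j\in\mathcal J$. The conditioned law of $(M,Y^n)$ is supported on Bob's acceptance region. This region has probability $\beta_n$ under $P_MP_Y^{\otimes n}$, where $P_M$ is the unconditioned law of the message. By data processing,
$$\begin{aligned}-\log\beta_n&\le D(\tilde P_{MY^n}\|P_MP_Y^{\otimes n})\\&=D(\tilde P_M\|P_M)-H(Y^n|M)-n\,\mathbb E\log P_Y(Y)\\&=nH(Y)-H(Y^n|M)+o(n),\end{aligned}$$
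where the last line uses (16) and Lemma 1. The telescoping identity of Csiszár and Körner [16] gives
$$\begin{aligned}H(Y^n|M)-H(S^n|M)&=\sum_{i=1}^n\big[H(S^{i-1}Y_i^n|M)-H(S^iY_{i+1}^n|M)\big]\\&=n\,[H(Y|UT)-H(S|UT)].\end{aligned}$$
Together with $H(S^n|M)=nH(S|U)$, this shows that
$$-\tfrac1n\log\beta_n\le I(UT;Y)-I(T;S|U)+o(1).\tag{21}$$

**Concluding the proof:** We apply Carathéodory's theorem twice. First, for each $j$ and $u$, reweight $P_{T_j|U=u}$ onto at most $|\mathcal X||\mathcal Y||\mathcal S|+5$ points, and relabel these points. This can be done while preserving $P_{X_jY_jS|U=u}$ and the conditional entropies of $X_j$, $Y_j$, $S$, $X_jY_j$ and $X_jS$ given $(U=u,T_j)$.

Second, reweight $P_U$ onto a bounded number of points. Do so while preserving $H(S|U)$ and, for all $j$ at once, $P_{X_jY_jS}$ and the five conditional entropies given $(U,T_j)$. The conditional laws given $U$ do not change in this step, so $P_{US}$ remains common to all $j$. Relations (19)–(21) also remain valid.

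The alphabets no longer depend on $n$, so the $k$ pmfs converge along a subsequence. By Lemma 1, in the limit $X_j\sim P_X$, and $Y_j$ and $S$ have conditional laws $B$ and $C_j$ given $(U,T_j,X_j)$. Then (20) and (21) become (14) and (15). ∎

By data processing, Proposition 2 has two consequences:
$$I(U;X_j)\le R\ \text{ for all }j,\qquad \theta\le I(U;Y_j)\ \text{ if }j\in\mathcal J\text{ and }B\text{ is degraded from }C_j.\tag{22}$$

## V. Matching the Bounds

**Proof of Theorem 1:** Take $k=2$, $\mathcal J=\{1,2\}$, and let $K_1$ be the identity. Then $C_1=V$ and $C_2=W$, and the family in Proposition 2 is a $2$-chain. This proves the upper bound. Proposition 1 gives the lower bound, since $r_j\le I(T_j;X_j|U)$ makes the first condition in (9) follow from the second. ∎

**Proof of Theorem 2:** Proposition 1 with constant $T_j$ and $r_j=0$ gives $\theta^*\ge\theta_k(R)$.

Call a ladder *dominant* if every $K_j$ is invertible and $B$ is degraded from every $C_j$. For such a ladder, apply Proposition 2 with $\mathcal J=\{1,\dots,k\}$. It gives $P_{UX_j}VK_j=P_{UX_{j+1}}WK_j$, which implies (2). By (22), $\theta^*\le\theta_k(R)$. It remains to construct a dominant ladder.

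By the rank assumption, $pV\mapsto pW$ for $p\in\mathbb R^{\mathcal X}$ is a linear bijection between the two row spaces. It fixes $P_Z$ and preserves coordinate sums. Extend its restriction to zero-sum vectors to an automorphism of the whole zero-sum hyperplane of $\mathbb R^{\mathcal Z}$. This gives an invertible matrix $A$ with
$$VA=W,\qquad P_ZA=P_Z,\qquad A\mathbf 1=\mathbf 1.$$
For small $\eta>0$, the matrices
$$K_j=(1-\eta)\mathbf 1P_Z+\eta A^{j-1},\qquad j=1,\dots,k,$$
are stochastic. They are invertible, since they fix $P_Z$ and act as $\eta A^{j-1}$ on zero-sum vectors. As $WK_j=VK_{j+1}$, the channels $C_j=VK_j$ form a ladder.

Each $C_j$ has a right inverse $C_j^+$. Put
$$G_j=\mathbf 1P_Y+C_j^+(B-\mathbf 1P_Y).$$
Then $C_jG_j=B$, and the rows of $G_j$ sum to one. Let $1/\kappa$ be the largest absolute row sum among the matrices $C_j^+$. Condition (5) then makes every $G_j$ nonnegative, so the ladder is dominant. ∎

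**A ladder for $V=WK$:** In this case $C_j=WK^{k-j}$ is a ladder, with $K_j=K^{k-j-1}$. Suppose that $(k-1)\delta+\epsilon<1$, and apply Proposition 2 with $\mathcal J=\{k\}$. Write $T=(U,T_k)$, $Z=W(X_k)$ and $I_E=I(U;Z)$. Since $r_k=I(T;Z)-I_E$, we obtain
$$P_{UX_k}W=P_{UX_1}WK^{k-1},\qquad I(U;X_1)\le R,\tag{23}$$
$$\theta\le I(T;Y_k)-I(T;Z)+I_E,\qquad R\ge I(T;X_k)-I(T;Z)+I_E.\tag{24}$$

**Proof of Theorem 3(i):** Here $K=\gamma\,\mathrm{Id}+(1-\gamma)\mathbf 1P_Z$ and $B=WG$ for some channel $G$. By (22), $\theta\le I(U;Y_k)$. Multiplying the identity in (23) by $G$ shows that
$$P_{UY_k}=P_{UX_1}\big(\gamma^{k-1}B+(1-\gamma^{k-1})\mathbf 1P_Y\big),$$
which gives the upper bound.

For the lower bound, take an optimal $(U,X_1)$. Let $X_j$ equal $X_1$ with probability $\gamma^{j-1}$, and be an independent sample of $P_X$ otherwise. This is a chain. By convexity, $I(U;X_j)$ and $I(U;Y_j)$ are nonincreasing in $j$. Apply Proposition 1 with constant $T_j$ and $r_j=0$. ∎

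**Proof of Theorem 4(i):** For $\delta=0$, relations (23) and (24) are available for every $k$. By (23), $I_E\le I(X;(WK^{k-1})(X))$, which tends to zero as $k\to\infty$. So (24) gives the upper bound.

For the lower bound, take $U$ constant, $(T_j,X_j)=(T,X)$ and $r_j=I(T;W(X))$ for all $j$. Proposition 1 then applies for every $k$, and (1) completes the proof. ∎

Theorem 3(ii) is proved in Appendix B. Theorem 4(ii) and Corollary 1 are proved in Appendix C.

## VI. Conclusion

For vanishing type-I error and every finite source with $P_Z=Q_Z$, we found the largest exponent at which Bob can test against independence without Eve learning the answer reliably. We determined the exponent under stricter secrecy for weakly dependent sources with a full-rank eavesdropper, for binary symmetric sources, and for three further families. Bob can have a positive exponent even when Eve's observation is better than his.

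General sources at a fixed $\delta<1/2$ remain open, and Remark 2 shows that formula (4) cannot hold uniformly in $\delta$. For products of binary symmetric sources with a weak Bob, it would be interesting to know whether a positive exponent at $\delta=0$ requires a multiplicative relation among Eve's correlations, as in that remark.

## Appendix A: Proof of Lemma 1

By (16) and the chain rule, every marginal or conditional divergence between $\tilde P_j$ and $P_j$ lies in $[0,\log(1/\lambda)]$. Under $P_j$, the triple $(X^n,Y^n,S^n)$ has law $\pi^{\otimes n}$. Superadditivity and convexity of divergence give
$$nD(\tilde P_{XYS}\|\pi)\le D(\tilde P_{X^nY^nS^n}\|\pi^{\otimes n})\le\log(1/\lambda).$$
Thus $\tilde P_{XYS}\to\pi$, and $\tilde P_{XYS}$ vanishes wherever $\pi$ does.

The divergence for $X^n$ and the conditional divergence for $(Y^n,S^n)$ given $(M,X^n)$ equal, respectively,
$$-H(X^n)-n\,\mathbb E\log P_X(X)\quad\text{and}\quad -H(Y^nS^n|MX^n)-n\,\mathbb E\log[B(Y|X)C_j(S|X)].$$
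Both are bounded. Dividing by $n$ proves (17) and (18).

Finally, expanding $S^n$ forwards in time and dropping conditions gives
$$H(Y^n|MX^n)+H(S^n|MX^nY^n)\le nH(Y|X)+nH(S|XUT).$$
Expanding $Y^n$ backwards in time gives
$$H(S^n|MX^n)+H(Y^n|MX^nS^n)\le nH(S|X)+nH(Y|XUT).$$
Both left-hand sides equal $H(Y^nS^n|MX^n)$. Comparing with (18) proves (19). ∎

## Appendix B: Proof of Theorem 3(ii)

We use a classical monotonicity rule for power series.

**Lemma 2.** *Let $F(s)=\sum_{m\ge1}f_ms^{2m}$ and $G(s)=\sum_{m\ge1}g_ms^{2m}$ converge on $[0,1]$. Suppose that $f_m>0$, $g_m\ge0$, and $g_m/f_m$ is nonincreasing. Then $G\circ F^{-1}$ is concave, with slope in $[0,g_1/f_1]$.*

*Proof:* The ratio $G'(s)/F'(s)$ is the mean of $g_m/f_m$ under weights proportional to $mf_ms^{2m}$. Its derivative in $\log s$ is $2\operatorname{Cov}(m,g_m/f_m)\le0$. ∎

Let $X$ be a uniform sign, and let $X^{(s)}$ be its image under a BSC with correlation $s$. For any $T$, with $\sigma=|\mathbb E[X|T]|$, we have $I(T;X^{(s)})=\mathbb E\,d(s\sigma)$. Lemma 2 and Jensen's inequality now give Mrs. Gerber's lemma [19] in the following form. For $0\le s'\le s\le1$, $s>0$ and $x\in[0,1]$,
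$$I(T;X^{(s)})\le d(sx)\ \Longrightarrow\ I(T;X^{(s')})\le d(s'x).\tag{25}$$

**Converse:** Use (23) and (24), with $K$ the BSC of correlation $v/w$. Since $I(U;X_1)\le d(a)$, relations (23) and (25) give $I_E\le d(wc)$. If $\rho\le w$, then (22) and (25) give $\theta\le I(U;Y_k)\le d(\rho c)$.

Now let $\rho>w$. Put $F(s)=d(s)-d(ws)$ and $G(s)=d(\rho s)-d(ws)$. Then
$$\frac{g_m}{f_m}=\frac{\rho^{2m}-w^{2m}}{1-w^{2m}}=\Bigg(1+\frac{\int_\rho^1(x/\rho)^{2m-1}dx}{\int_w^\rho(x/\rho)^{2m-1}dx}\Bigg)^{-1}$$
is nonincreasing in $m$ and at most one. Let $\psi=G\circ F^{-1}$, extended as a constant beyond $F(1)$. By Lemma 2, $\psi$ is concave with slope in $[0,1]$. In particular, $x\mapsto x+\psi(R-x)$ is nondecreasing on $[0,R]$.

The inequalities (24) read $\theta\le I_E+\mathbb E\,G(\sigma)$ and $\mathbb E\,F(\sigma)\le R-I_E$. By Jensen's inequality,
$$\theta\le I_E+\psi(R-I_E)\le d(wc)+\psi(R-d(wc))=d(wc)+G(b).$$

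**Achievability:** Let $U$ be a uniform sign, and let $X_j$ have correlation $c_j=a(v/w)^{j-1}$ with $U$. Since $c_jv=c_{j+1}w$, condition (2) holds, and $I(U;X_j)=d(c_j)\le R$. If $\rho\le w$, take $T_j$ constant and $r_j=0$. This achieves $\min_jd(\rho c_j)=d(\rho c)$.

If $\rho>w$, let $b_j$ be the largest number in $[0,1]$ with $F(b_j)\le R-d(wc_j)$. Then $b_j>0$ and $b_j\ge|c_j|$. Let $U\to T_j\to X_j$ be a cascade of BSCs with correlations $c_j/b_j$ and $b_j$. Put
$$r_j=I(T_j;W(X_j)|U)=d(wb_j)-d(wc_j).$$
Condition (8) holds because $V$ is degraded from $W$, and (9) holds by the choice of $b_j$. Finally,
$$I(UT_j;Y_j)-r_j=d(wc_j)+\psi(R-d(wc_j)),$$
which is smallest at $j=k$, where it equals the upper bound. ∎

## Appendix C: Proofs of Theorem 4(ii) and Corollary 1

The pmf with parameter $z$ is $p(x)=\frac13(1+2\operatorname{Re}(z\omega^{-x}))$. The channel $\mathsf N_z$ multiplies parameters by $z$, and it is invertible for $z\ne0$.

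Take $K_j=\mathsf N_{\zeta^{-j}/2}$ and $C_j=\mathsf N_{\zeta^{1-j}/4}$. These satisfy (13), and $B=C_j\mathsf N_{\zeta^{j-1}/2}$. So there is a dominant ladder of every length. By the proof of Theorem 2 and by (1),
$$\theta^*(R,0,0)=\inf_k\theta_k(R).$$

The rate constraint is inactive for $R\ge\log3$. Let $\xi$ be the random parameter of $P_{X_1|U}$. By (2), the parameter of $P_{X_{j+1}|U}$ is $\xi\zeta^j$. Hence
$$\theta_k(R)=\max\ \min_{0\le j<k}\mathbb E\,\Psi(\xi\zeta^j),\qquad \Psi(\xi)=\frac13\sum_{x\in\mathbb Z_3}\ell\Big(\frac{\operatorname{Re}(\xi\omega^{-x})}4\Big).\tag{26}$$
The maximum is over finitely supported $\xi$ with mean zero and values in $\mathcal T_k=\bigcap_{0\le j<k}\zeta^{-j}\mathcal T$. On the unit disc, $\Psi$ is smooth, strictly convex, and invariant under multiplication by $\omega$.

**Rational $\phi$:** The numbers $\zeta$ and $\omega$ generate the $\nu$-th roots of unity. For $k\ge q$, the set $\mathcal T_k$ is therefore the regular $\nu$-gon with vertices
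$$-\frac{e^{i\pi(2l-1)/\nu}}{2\cos(\pi/\nu)},\qquad l=1,\dots,\nu.$$
The minimum in (26) is at most $\mathbb E\,\bar\Psi(\xi)$, where $\bar\Psi(\xi)=\frac1q\sum_{j=0}^{q-1}\Psi(\xi\zeta^j)$. The function $\bar\Psi$ is strictly convex and takes the value (7) at every vertex. It is thus strictly smaller at every other point of the polygon. The uniform law on the vertices attains (7) in (26), which proves the formula.

**Irrational $\phi$:** Let $\Psi_\circ(r)$ be the mean of $\Psi$ over the circle of radius $r$. It is continuous and, by convexity, nondecreasing. Its value at $r=1/2$ is (6).

The uniform law on the incircle gives (6) for every $j$. For each $k$, Carathéodory's theorem replaces this law by a finitely supported one with the same mean and the same $k$ expectations. So $\theta_k(R)\ge\Psi_\circ(1/2)$.

Conversely, the powers of $\zeta$ are equidistributed on the unit circle. Hence $\frac1k\sum_{j<k}\Psi(\xi\zeta^j)\to\Psi_\circ(|\xi|)$, and by equicontinuity the convergence is uniform on the unit disc. The compact sets $\mathcal T_k$ decrease to the disc of radius $1/2$. Bounding the minimum in (26) by the average gives $\limsup_k\theta_k(R)\le\Psi_\circ(1/2)$, which proves (6).

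Finally, (6) is also the mean of $\bar\Psi$ over the incircle. The incircle lies in the polygon and contains no vertex, so (6) is strictly smaller than (7). ∎

**Proof of Corollary 1:** For $0\le\phi\le1/120$, let $Z$ be $X$ plus noise whose parameter, given $(X,Y)$, is
$$\zeta/2+4(1-\zeta)\omega^{Y-X}.$$
This number is within $9\pi\phi<1/4$ of $1/2$, so it lies in $\mathcal T$. Its mean given $X$ is $1/2$ under $\mathcal H_0$ and $\zeta/2$ under $\mathcal H_1$. These members of the ternary family can therefore be realized with $Q_{Z|XY}=P_{Z|XY}$. Their probabilities are semialgebraic functions of $\cos2\pi\phi$.

A bounded single-letter formula is definable in the real field with exponentiation. By Wilkie's theorem [22], every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. (See [23] for a use of such finiteness to prove regularity of a capacity.) By Theorem 4(ii), the values $\cos2\pi\phi$ in our range for which $\theta^*(\log3,0,0)$ exceeds (6) form a countably infinite set. So no such formula exists for $\delta=0$. A formula valid for all $\delta>0$ would make the same set definable through (1), so none exists either. ∎
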